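\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\pv}{\mathsf{p}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\begin{frontmatter}

\title{An exact test for a planted community in heterogeneous networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tests for a dense subgraph in a heterogeneous network usually take the rank-one (Chung--Lu) random graph as the null hypothesis. This model has one unknown weight per node and no useful sufficient statistic. Its tests have therefore been calibrated asymptotically, under conditions on the weights. We show that it can be tested exactly, at the price of discarding an arbitrarily small fraction of the edges. From any statistic we construct, in polynomial time, two p-values that are exactly uniform for every graph size and every weight vector. When the edge probabilities tend to zero, the first is asymptotically equivalent to the p-value of an oracle who knows the weights. The second agrees with the classical degree-preserving p-value on every graph with $m$ edges whose degrees satisfy $\sum_id_i^3=o(m^{3/2})$. Beyond this range the classical test can have size tending to one. As a consequence, in this range every consistent test for a planted community has an exact version with only polynomial overhead.
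\end{abstract}

\end{frontmatter}

\section{Introduction}

An algorithm that searches a network for a dense subgraph returns one whether or not the network has a community. A significance test is needed to tell the two situations apart. For an Erd\H{o}s--R\'enyi background this problem was studied in \cite{AV14}. Real networks have very unequal degrees, and the usual null hypothesis for them is the rank-one model \cite{CL02}: nodes $i$ and $j$ are joined with probability $\theta_i\theta_j$, and all $n$ weights are unknown.

Several tests are available for this hypothesis. The scan test of \cite{BCHV21} adapts to unknown weights if the ratio of the largest to the smallest is restricted. Yuan and Wen \cite{YW21} asked for a polynomial-time test that can be calibrated without any model parameter. They proposed a cycle-count statistic and derived a normal limit, assuming moment conditions on the weights and a mean degree that diverges more slowly than $\sqrt n$. Other asymptotically pivotal statistics are given in \cite{GL17,JKL21,ZA20}, and a bootstrap test in \cite{YS21}. The signed quadrilateral test of \cite{JKL21} is rate-optimal for balanced communities, and matches a low-degree lower bound for small communities of size well above $\sqrt n$ \cite{JKTZ23}. The guarantees on the size of these tests are limit theorems. They do not give the error rate for a particular finite network, and their hypotheses concern the unknown weights.

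The classical route to an exact test is to compare the network with uniformly random graphs having the same degrees. This is valid when the \emph{odds} of an edge factorize, as in the models of \cite{K24}. It is not valid when the \emph{probabilities} factorize. We show below that its size can then tend to one, and that the network has no nontrivial exchangeable copy that can be generated without the weights. Approximate co-sufficient sampling \cite{BJ22} was designed for models without a useful sufficient statistic, but it too is valid only asymptotically.

In this paper, we construct exact tests of the rank-one hypothesis. The idea is to erase a small random set of node pairs, and then to shuffle the surviving edges among their own positions and the erased ones. Exactness follows from a short calculation and needs no assumption. Most of the work goes into showing that power is preserved, for every statistic. This is not evident, because the set of permitted positions contains the whole observed graph, community included. We prove that the exact p-values reproduce an oracle p-value at all vanishing densities, and the classical p-value on all sparse inputs. For sparse networks, requiring an exact size therefore moves neither the statistical nor the polynomial-time detection boundary. We know of no earlier result of this kind for the rank-one model.

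Some ingredients are borrowed. Erasure turns ratios of probabilities into ratios of odds by the same algebra as case-base sampling in epidemiology \cite{KMS75}. Exchangeable copies are generated as in \cite{BC89}, and our second test is related to prepivoting \cite{B87}. The proofs use switchings \cite{M85}, the derivation of spectral independence \cite{ALO20} from a recursive coupling \cite{CZ23}, a localization martingale \cite{CE22}, and Kerstan's method for Poisson approximation (see \cite{R99}).

\section{The Model and Main result}

We identify a graph on $\{1,\dots,n\}$ with its edge set. Let $W\in[0,\infty)^n$, $Z\in\{0,1\}^n$ and $a\ge b>0$. As in \cite{YW21}, the edges of the observed graph $A$ are independent, with probabilities
\begin{equation}\label{model}
p_{ij}=W_iW_j\frac{(a-b)Z_iZ_j+b}{n}=\theta_i\theta_j+\xi_i\xi_j ,
\end{equation}
where $\theta_i=W_i\sqrt{b/n}$ and $\xi_i=W_iZ_i\sqrt{(a-b)/n}$. The vector $Z$ marks the community. It is arbitrary, and a random $Z$ is handled by conditioning. The hypotheses are
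\[
H_0:a=b,\hskip 1cm H_1:a>b .
\]
Thus $H_0$ consists of the laws $\PP_\theta$ with $p_{ij}=\theta_i\theta_j$, for all $\theta\ge0$ such that $\theta_i\theta_j\le1$ when $i\ne j$. A randomized p-value is \emph{exact} if it is uniform on $[0,1]$ under every $\PP_\theta$.

Write $d(G)$ for the degree vector of $G$, and put $m(d)=\frac12\sum_id_i$ and $\Delta(d)=\max_id_i$. Let $\GG(\Omega,d)$ be the set of subgraphs of $\Omega$ with degree vector $d$, and let $\mu_{\Omega,d}$ be the uniform law on it. The complete graph is $K_n$ and the Erd\H{o}s--R\'enyi graph is $G(n,y)$.

Let $T$ be any real statistic of a graph, possibly randomized and depending on $n$. The \emph{score} of a graph is its value of $T$, with ties broken by an independent uniform number. For a law $\nu$ on graphs, let $\pv(G;\nu)$ be the probability, given the score of $G$, that a draw from $\nu$ has a higher score. The classical degree-preserving p-value is
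\[
\pv_{\rm cl}(G)=\pv\big(G;\mu_{K_n,d(G)}\big).
\]

\subsection{Rationale of the Erasure Test}

The first proposition describes the obstacle.

\begin{Proposition}\label{obstacle}
(i) Suppose $A'$ is generated from $A$ by a randomized rule that does not involve $\theta$, and $(A,A')$ is exchangeable under every $\PP_\theta$. Then $A'=A$ almost surely.

(ii) Let half of the weights $\theta_i$ equal $\sqrt p$ and the other half $2\sqrt p$, where $n^{1/3}\ll np\ll n$. Let $T$ count the edges inside the heavier half. Then $\pv_{\rm cl}(A)\to0$ in probability under $\PP_\theta$.
\end{Proposition}

The obstacle disappears if a few edges are given up. Fix a tolerance $\eps\in(0,1/2]$ and put $y=1-\sqrt{1-\eps}$. To \emph{erase} $A$, draw $U\sim G(n,y)$ independently of $A$ and form
\[
G=A\setminus U,\hskip 1cm \Omega=A\cup U .
\]
We call $\Omega$ the \emph{window}.

\begin{Proposition}\label{uniform}
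Under every $\PP_\theta$, the conditional law of $G$ given $\Omega$ and $d=d(G)$ is $\mu_{\Omega,d}$.
\end{Proposition}

Let $Q_{\Omega,d}$ be the symmetric Markov kernel on $\GG(\Omega,d)$ constructed in Lemma~\ref{sampler}. To make $k$ \emph{copies of $G$ inside $\Omega$}, draw $G_*$ from $Q_{\Omega,d}(G,\cdot)$, and then draw $k$ independent graphs from $Q_{\Omega,d}(G_*,\cdot)$.

\medskip\noindent
\textbf{One-level test.} Erase $A$ and make $n$ copies of $G$ inside $\Omega$. If $N$ of them score higher than $G$, return
\begin{equation}\label{pone}
\pv_1=\frac{N+\zeta}{n+1},
\end{equation}
where $\zeta$ is an independent uniform number in $[0,1]$.

\medskip
Under a strong alternative the copies retain a trace of the community, since $A\subset\Omega$. A second level deals with this. Put $k=\lceil4\eps^{-2}\log(4/\eps)\rceil$.

\medskip\noindent
\textbf{Two-level test.}
\begin{enumerate}
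\item Erase $A$, obtaining $G_0$ and $\Omega$. Make copies $G_1,\dots,G_k$ of $G_0$ inside $\Omega$.
\item For $j=0,\dots,k$, run the one-level test on $G_j$. Let $P_j$ be its p-value and $\widetilde G_j$ the graph that survives its erasure. Compute $V_j$ from the same score of $\widetilde G_j$ by (\ref{pone}), but with copies made inside $K_n$.
\item Independently for each $j$, with probability $\eps/2$, replace both $P_j$ and $V_j$ by one new uniform number.
\item If $V_0$ is the $R$-th smallest of $V_0,\dots,V_k$, return the $R$-th smallest of $P_0,\dots,P_k$ as $\pv_2$.
\end{enumerate}
The $V_j$ have no ties, almost surely. Write $\widetilde A=\widetilde G_0$. This is $A$ with each edge deleted independently with probability $\eps$.

\subsection{Main Results}

\begin{Theorem}\label{exact}
For every $n$ and every statistic $T$, the p-values $\pv_1$ and $\pv_2$ are exact. For fixed $\eps$, they are computed in polynomial time with $O(n)$ evaluations of $T$.
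\end{Theorem}

Rejecting $H_0$ when the p-value is at most $\alpha$ thus has size exactly $\alpha$. The graph may be small, sparse or dense, and it may have hubs of any size.

The remaining theorems concern power. Let $\nu_{\theta,d}$ be the law of $G=A\setminus U$ under $\PP_\theta$, given $d(G)=d$. An oracle who knows $\theta$ could condition on the degrees alone and report $\pv(G;\nu_{\theta,d(G)})$.

\begin{Theorem}\label{oracle}
Suppose $\max_i\theta_i\to0$ and $\|\theta\|_1\to\infty$. For every sequence of statistics,
\[
\pv_1-\pv\big(G;\nu_{\theta,d(G)}\big)\to0
\]
in probability under $\PP_\theta$, and hence under every sequence of alternatives contiguous to $\PP_\theta$.
\end{Theorem}

This is an analogue of Hoeffding's theorem on permutation tests \cite{H52}, with no condition on the statistic. The next theorem assumes no model at all.

\begin{Theorem}\label{sparse}
Let $A$ be any sequence of graphs, deterministic or random, such that
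\begin{equation}\label{sp}
|A|^{-3/2}\sum_id_i(A)^3\to0\quad\text{in probability}.
\end{equation}
For every sequence of statistics,
\[
\limsup_{n\to\infty}\PP\big(|\pv_2-\pv_{\rm cl}(\widetilde A)|>\eps\big)\le\eps .
\]
\end{Theorem}

For comparable degrees, (\ref{sp}) says that the mean degree is $o(n^{1/3})$. By Proposition~\ref{obstacle}(ii), no exact p-value can have this property at any larger polynomial order of the mean degree.

Finally, consider the planted model (\ref{model}). Put
\[
M=\|\theta\|_1^2+\|\xi\|_1^2,\hskip 1cm
\theta_i^\circ=\frac{\theta_i\|\theta\|_1+\xi_i\|\xi\|_1}{\sqrt M}.
\]
The matrices $(\theta_i^\circ\theta_j^\circ)$ and $(p_{ij})$ have the same row sums, so $\theta^\circ$ is the degree-matched null. Let $\widetilde\PP_1$ and $\widetilde\PP_0$ be the laws with edge probabilities $(1-\eps)p_{ij}$ and $(1-\eps)\theta^\circ_i\theta^\circ_j$.

\begin{Theorem}\label{transfer}
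Suppose $\sum_i(\theta_i^3+\xi_i^3)\to0$ and $M\to\infty$. Let $\psi$ be any sequence of $\{0,1\}$-valued tests with $\widetilde\PP_0(\psi=1)\to0$, and take $T=\psi$. Then under (\ref{model}), for every $\alpha>\eps$,
\[
\PP(\pv_2\le\alpha)\ \ge\ \widetilde\PP_1(\psi=1)-\eps-o(1).
\]
\end{Theorem}

The test $\psi$ needs to be valid only asymptotically, and only at one null. The new test is exact at every null. Suppose a community can be detected consistently after $a$ and $b$ are multiplied by $1-\eps$. Then an exact test detects it with power at least $1-\eps-o(1)$, in polynomial time if the original test runs in polynomial time.

\begin{Remark}
Exactness uses only the symmetry of $Q_{\Omega,d}$. Any fixed number of steps of the usual edge-switching chain, with moves that leave $\Omega$ rejected, also gives an exact test. The slower kernel of Lemma~\ref{sampler} is used because its mixing can be proved.
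\end{Remark}

\begin{Remark}
Theorem~\ref{exact} has no restriction, but the power results do. We prove nothing about power when edge probabilities stay bounded away from zero. Outside the range (\ref{sp}) we treat only contiguous alternatives.
\end{Remark}

\subsection{Examples}

Take $W_i=i/n$, the example of \cite{YW21}. Theorem~\ref{oracle} applies when $1/n\ll b\ll n$. If $a\asymp b$, Theorem~\ref{transfer} applies when $1/n\ll b\ll n^{1/3}$, which includes bounded degrees. Next take the power law $W_i=(n/i)^{1/(\gamma-1)}$ with $a$ and $b$ fixed. Both theorems apply for every exponent $\gamma>3$.

The last example gives a sharp threshold. Fix $s>t>0$ and let the $Z_i$ be fair coins. Take $b=s$, $a=s^3/t^2$ and $W_i=(t/s)^{Z_i}$. Then (\ref{model}) is the symmetric block model with probabilities $s/n$ and $t/n$. By \cite{MNS15}, a count of cycles of slowly growing length distinguishes it consistently from $G(n,\frac{s+t}{2n})$ if $(s-t)^2>2(s+t)$. If $(s-t)^2<2(s+t)$, the two laws are mutually contiguous. The count takes polynomial time once it is set to zero on graphs with a degree above $\log n$.

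Given $\sum_iZ_i=n/2+O(\sqrt n)$, the edge probabilities of $\widetilde\PP_0$ are $(1-\eps)\frac{s+t}{2n}(1+O(n^{-1/2}))$. So $\widetilde\PP_0$ has bounded $\chi^2$-divergence from an Erd\H{o}s--R\'enyi law, and Theorem~\ref{transfer} applies. Above the threshold, and for all $\alpha,\eta>0$, we obtain a polynomial-time test with size exactly $\alpha$ for all weights and limiting power at least $1-\eta$. Below the threshold, contiguity rules out such a family of tests, exact or not.

\section{Proof of Main Results}

Throughout, $c$ and $C$ are positive constants depending only on $y$, and $c_0$ is a sufficiently small constant of this kind. We write $\delta_u$ for the $u$-th unit vector and $\mu(f)$ for the mean of $f$ under $\mu$.

\subsection{Proof of Propositions \ref{obstacle} and \ref{uniform}}

For Proposition~\ref{obstacle}(i), let $Q$ be the rule. Exchangeability gives
\[
\PP_\theta(g)Q(g,g')=\PP_\theta(g')Q(g',g)\quad\text{for all }\theta\in(0,1)^n .
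\]
If $Q(g,g')>0$, the polynomials $\PP_\theta(g)$ and $\PP_\theta(g')$ are proportional. The irreducible factors $1-\theta_i\theta_j$ of $\PP_\theta(g)$ list the non-edges of $g$. Hence $g=g'$.

For (ii), consider quadruples $(h,h',l,l')$ of two heavy and two light nodes. Call one \emph{open} if $hl,h'l'$ are edges and $hh',ll'$ are not, and \emph{closed} in the reverse case. Switching an open quadruple to a closed one preserves the degrees and raises $T$ by one. It multiplies the probability of the graph by $e^\beta$, where
\[
\beta=\log\frac{(1-2p)^2}{(1-4p)(1-p)}\sim p .
\]
Likewise, the law of $A$ given $d$ is $\mu_{K_n,d}$ tilted by $e^{\beta T}$.

Let $N_o$ and $N_c$ count the open and closed quadruples. Their means are of order $(n^2p)^2$. Changing one pair changes them by $O(n^2p)$ in $L^2$, so their variances are $O((n^2p)^3)$ by the Efron--Stein inequality. Switching a uniformly chosen open quadruple carries the law with density $N_o/\EE N_o$ to the law with density $N_c/\EE N_c$. Both are within $O((n^2p)^{-1/2})$ of $\PP_\theta$ in total variation. By iteration, the laws of $(d,T+j)$ and $(d,T)$ are within $O(j(n^2p)^{-1/2})$.

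Now $1/\beta=o(\sqrt{n^2p})$. Comparing with any fixed number of disjoint translates, we get
\[
\PP_\theta\big(|T-F(d)|\le L/\beta\big)\to0
\]
for every fixed $L$ and every function $F$. Let $F(d)$ be the conditional $\eta$-quantile of $T$. With probability at least $1-\eta-o(1)$, the observed $T$ exceeds $F(d)+L/\beta$. In that case
\[
\pv_{\rm cl}(A)\le\frac{\mu_{K_n,d}(T>F(d)+L/\beta)}{\mu_{K_n,d}(T\le F(d))}\le\frac{e^{-L}}{\eta}.
\]
Letting $L\to\infty$ and then $\eta\to0$ proves (ii).

For Proposition~\ref{uniform}, note that $\Omega\setminus G=U$. For $g\subset\omega$,
\[
\PP_\theta(G=g,\Omega=\omega)=(1-y)^{|g|}y^{|\omega|-|g|}\prod_i\theta_i^{d_i(g)}\prod_{ij\notin\omega}(1-y)(1-\theta_i\theta_j).
\]
This depends on $g$ only through $d(g)$. \qed

\medskip
We will often use a second description of erasure, which has the same joint law. The graph $G$ keeps each edge of $A$ independently with probability $1-y$, and
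\begin{equation}\label{second}
\Omega=A\cup U^\circ,\qquad U^\circ\sim G(n,y)\text{ independent of }(A,G).
\end{equation}

\subsection{Subgraphs with given degrees}

Put $\rho=y^2$ and $\kappa=\rho^3/8$. Let $d\ne0$ be a degree vector and $m=m(d)$. A graph $H$ is \emph{rich} for $d$ if the following hold.
\begin{enumerate}
\item[(R1)] $\sum_{x:\,ux,vx\in H}d_x\ge4\kappa m$ whenever $d_u,d_v>0$, including $u=v$.
\item[(R2)] $\sum_{(x,z):\,xz\in H}f_xg_z\ge\kappa^3m^2$ whenever $0\le f,g\le d$ and $\|f\|_1,\|g\|_1\ge\kappa m$.
\end{enumerate}
A graph containing a rich graph is rich. At most $2m$ nodes have positive degree, and the condition $\Delta(d)\le c_0\sqrt m$ forces $m$ to be large.

\begin{Lemma}\label{rich}
Fix $D\neq0$ with $\Delta(D)\le c_0\sqrt{m(D)}$, and let $H\sim G(n,\rho)$. Let $B$ be a graph with degree vector $D$, which may depend on $H$. Keep its edges independently with a probability in $[\rho,1]$, and let $d$ be the resulting degree vector. With probability at least $1-m(D)^{-3}$, we have $m(d)\ge\rho\,m(D)/2$ and $H$ is rich for $d$.
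\end{Lemma}

\begin{proof}
Write $m_1=m(D)$ and $\Delta=\Delta(D)$, so that $\sum_xD_x^2\le2m_1\Delta$. We apply Hoeffding's inequality repeatedly.

The sum of $D$ over a given common neighborhood is at least $\rho^2m_1$, except with probability $e^{-cm_1/\Delta}$. Given $H$ and $B$, the sum of $d$ over such a set is at least $\rho^3m_1/2=4\kappa m_1$, except with probability $e^{-cm_1}$. The bound on $m(d)$ is similar. A union bound over $4m_1^2$ pairs gives (R1).

The bilinear form $\sum_{x\ne z}f_xg_z(1_{xz\in H}-\rho)$ is minimized over $0\le f,g\le D$ at one of at most $16^{m_1}$ extreme points. At each of them it is below $-\tau m_1^2$ with probability at most $\exp(-\tau^2m_1^2/(8\Delta^2))$. For fixed $\tau$ and small $c_0$, the union bound is at most $e^{-m_1}$. Otherwise the sum in (R2) is at least
\[
\rho\|f\|_1\|g\|_1-2m_1\Delta-\tau m_1^2 .
\]
This gives (R2) for a small enough $\tau$.
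\end{proof}

In the next two lemmas, $H$ is rich for $d$, $m=m(d)$, and $\Delta=\Delta(d)\le c_0\sqrt m$.

\begin{Lemma}\label{repair}
Let $G$ be any graph with $d(G)\le d$ and $|G|\ge(1-\kappa)m$. Let $F$ have maximum degree at most $2c_0\sqrt m$, and let $d_u,d_v>0$, possibly with $u=v$. There are at least $\kappa^3m^2/2$ quadruples $(x,x',z',z)$ of distinct nodes outside $\{u,v\}$ such that
\[
xx',\,zz'\in G,\hskip 1cm ux,\,x'z',\,zv\in H\setminus(G\cup F).
\]
\end{Lemma}

Exchanging these two edges for these three is called a \emph{repair} at $(u,v)$. It adds $\delta_u+\delta_v$ to the degree vector.

\begin{proof}
Let $X=\{x\ne v:ux\in H\setminus(G\cup F)\}$. For $x'\notin\{u,v\}$, let $f_{x'}$ count the $G$-neighbors of $x'$ in $X$, and set $f_u=f_v=0$. Then $f\le d$. By (R1) and $\|d-d(G)\|_1\le2\kappa m$,
\[
\|f\|_1\ge4\kappa m-2\kappa m-Cc_0^2m\ge\kappa m .
\]
Define $g$ in the same way from $v$. By (R2), there are at least $\kappa^3m^2$ candidate quadruples with $x'z'\in H$. At most $Cc_0^2m^2$ of them have $x'z'\in G\cup F$, and at most $Cm\Delta$ have a repeated node.
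\end{proof}

In particular, $\GG(H,d)$ is nonempty whenever $\GG(K_n,d)$ is. Indeed, we may delete an edge outside $H$, repair at its ends, and repeat.

The next lemma is the main estimate. Write $\mu(e)$ for the probability under $\mu$ that the pair $e$ is an edge, and put $q_{uv}=d_ud_v/m$.

\begin{Lemma}\label{key}
Let $F$ have maximum degree at most $c_0\sqrt m$. Give the pairs weights $w_e\in[0,1/y]$, with $w_e\ge1$ on $H\setminus F$. Let $\mu$ be the law on $\GG(K_n,d)$ proportional to $\prod_{e\in G}w_e$.
\begin{enumerate}
\item[(a)] $\mu(e)\le Cq_e$ for every pair $e$.
\item[(b)] Suppose $F=\emptyset$. For a function $f$ with values in $[0,1]$, put $\partial_ef=\mu(f)-\mu(f\mid e\notin G)$. Then
\[
\sum_{e:\,q_e>0}\frac{(\partial_ef)^2}{q_e}\le C .
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
Say that $d'\le d$ has \emph{level} $\ell$ if $m(d')=m-\ell$ and some graph of positive weight has degree vector $d'$. Let $\mu_{d'}$ be the corresponding weighted law. We use only levels $\ell\le\kappa m/2$.

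\emph{Step 1: edge probabilities.} We claim that
\begin{equation}\label{twosided}
\mu_{d'}(uv)\le C\frac{d'_ud'_v}{m}\ \text{ always},\qquad
\mu_{d'}(uv)\ge c\frac{d'_ud'_v}{m}\ \text{ if }uv\in H\setminus F .
\end{equation}
From a graph containing $uv$, delete $uv$ and repair at $(u,v)$. There are at least $cm^2$ choices, and the weight is multiplied by at least $y^3$. Given the result, the operation is determined by a neighbor $x$ of $u$, a neighbor $z$ of $v$ and an ordered edge $x'z'$. Thus $cm^2\mu_{d'}(uv)\le2m\,d'_ud'_v$. This is the upper bound, and it is less than $1/2$.

From a graph not containing $uv$, delete edges $uu'$ and $vv'$. Then repair at $(u',v')$, with $uv$ added to $F$, and insert $uv$. There are at least $cm^2d'_ud'_v$ choices, and the weight is multiplied by at least $y^4$. Given the result, the operation is determined by the three ordered edges inserted by the repair. Thus
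\[
cm^2d'_ud'_v\,(1-\mu_{d'}(uv))\le(2m)^3\mu_{d'}(uv),
\]
which is the lower bound. In particular (a) holds.

\emph{Step 2: a recursive coupling.} Now let $F=\emptyset$. Let $\|\nu-\nu'\|$ be the supremum of $\nu(\phi)-\nu'(\phi)$ over functions $\phi$ that change by at most one when one edge is added. This is the Wasserstein distance for the Hamming metric. Define
\[
a_\ell=\max\|\mu_{d'}(\cdot\mid e\in G)-\mu_{d'}\|,\hskip 1cm
b_\ell=\max\|\mu_{d'}-\mu_{d''}\| .
\]
The maxima are over $d',d''$ of level $\ell$, with $\mu_{d'}(e)>0$ in the first and $\|d'-d''\|_1\le2$ in the second.

Let $d'$ have level $\ell$, let $\mu_{d'}(ux)>0$, and put $d^-=d'-\delta_u-\delta_x$. Deleting $ux$ from a draw of $\mu_{d'}(\cdot\mid ux\in G)$ gives a draw of $\mu_{d^-}(\cdot\mid ux\notin G)$. Also, with $\pi=\mu_{d^-}(ux)\le Cc_0^2$,
\[
\mu_{d^-}-\mu_{d^-}(\cdot\mid ux\notin G)=\frac{\pi}{1-\pi}\big(\mu_{d^-}(\cdot\mid ux\in G)-\mu_{d^-}\big).
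\]
Hence
\begin{equation}\label{peel}
\|\mu_{d'}(\cdot\mid ux\in G)-\mu_{d'-\delta_u-\delta_x}\|\le r_\ell:=1+Cc_0^2a_{\ell+1}.
\end{equation}
Choosing a uniform edge at a node $u$ with $d'_u>0$ gives the decomposition
\begin{equation}\label{mix}
\mu_{d'}=\sum_x\frac{\mu_{d'}(ux)}{d'_u}\,\mu_{d'}(\cdot\mid ux\in G).
\end{equation}
Apply (\ref{mix}) at an end of $e$ and use (\ref{peel}) twice. This gives $a_\ell\le2r_\ell+b_{\ell+1}$.

To bound $b_\ell$, write $d'=d^*+\delta_u$ and $d''=d^*+\delta_v$. Apply (\ref{mix}) at $u$ and at $v$, respectively. By (\ref{peel}), each of the two laws is within $r_\ell$ of a mixture of the laws $\mu_{d^*-\delta_x}$. By (\ref{twosided}), both mixtures give mass at least $cd^*_x/m$ to each common $H$-neighbor $x$ of $u$ and $v$. By (R1), the sum of $d^*_x$ over these nodes is at least $4\kappa m-2\ell-1\ge2\kappa m$. So the mixing distributions share mass at least $\sigma$, for a constant $\sigma=\sigma(y)\in(0,1)$. Therefore
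\[
b_\ell\le2r_\ell+(1-\sigma)b_{\ell+1}.
\]
Put $h_\ell=b_\ell+\sigma a_\ell/2$. For small $c_0$, the two inequalities give
\[
h_\ell\le3+3Cc_0^2a_{\ell+1}+(1-\sigma/2)b_{\ell+1}\le3+(1-\sigma/2)h_{\ell+1}.
\]
Trivially $h_\ell\le4m$ at $\ell=\lfloor\kappa m/2\rfloor$. Hence $a_0\le C$.

\emph{Step 3: covariances.} Let $I_e$ be the indicator of $e\in G$. Any sum of the $I_e$ with signs is an admissible $\phi$ in Step 2. So
\[
\sum_{e'}|\Cov(I_e,I_{e'})|\le\mu(e)a_0\le Cq_e .
\]
It follows that $\Var(\sum_et_eI_e)\le C\sum_et_e^2q_e$ for all real $t_e$. Take $t_e=\Cov(f,I_e)/q_e$ and $\Sigma=\sum_et_e^2q_e$. Then
\[
\Sigma=\Cov\Big(f,\sum_et_eI_e\Big)\le\sqrt{C\Sigma},
\]
so $\Sigma\le C$. Since $\partial_ef=\Cov(f,I_e)/(1-\mu(e))$, part (b) follows.
\end{proof}

\subsection{Proof of Theorem \ref{exact}}

We use the following result of Jerrum and Sinclair \cite[Section 5]{JS89}. For any graph with a perfect matching, there is an efficiently simulated symmetric Markov chain on its perfect and near-perfect matchings. After a number of steps polynomial in the size of the graph and in the ratio of near-perfect to perfect matchings, every transition probability is at least half the uniform probability. We apply it through Tutte's construction, as in \cite{JS90}.

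\begin{Lemma}\label{sampler}
For every $(\Omega,d)$ there is a symmetric kernel $Q_{\Omega,d}$ on $\GG(\Omega,d)$ that can be simulated in time polynomial in $n$. If $\Omega$ is rich for $d$ and $\Delta(d)\le c_0\sqrt{m(d)}$, then each row of $Q_{\Omega,d}$ is within $e^{-n}$ of $\mu_{\Omega,d}$ in total variation.
\end{Lemma}

\begin{proof}
Create $d_u$ clones of each node $u$. For each $e=uv\in\Omega$, create two adjacent nodes $e_u$ and $e_v$, joined to all clones of $u$ and of $v$, respectively. Project a matching to the set of $e$ for which both $e_u$ and $e_v$ are matched to clones. The perfect matchings project onto $\GG(\Omega,d)$, with exactly $\prod_ud_u!$ over each graph.

A near-perfect matching has at most $4n^4$ choices for its two unmatched nodes. These determine the degree vector of its projection, which is $d$ or of the form $d-\delta_u-\delta_v$. At most $\prod_ud_u!$ matchings share the unmatched nodes and the projection. In the rich case, a repair maps $\GG(\Omega,d-\delta_u-\delta_v)$ into $\GG(\Omega,d)$, and this map is at most $n^4$ to one. So the ratio of near-perfect to perfect matchings is at most $4n^8$.

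Define $Q_0$ as follows. Lift $G$ to a uniformly chosen perfect matching, and run the chain for the number of steps needed when the ratio is at most $4n^8$. Return the projection of the final state if it is perfect, and return $G$ otherwise. This kernel is always symmetric. In the rich case, $Q_0(G,\cdot)\ge\mu_{\Omega,d}/(10n^8)$. Take $Q_{\Omega,d}=Q_0^{10n^9}$.
\end{proof}

Now work under $\PP_\theta$ and condition on $(\Omega,d)$. By Proposition~\ref{uniform} and symmetry of the kernel, the law of $G$ given $G_*$ is $Q_{\Omega,d}(G_*,\cdot)$. So $G$ and its copies are exchangeable. Then $N$ is uniform on $\{0,\dots,n\}$, and $\pv_1$ is exact.

In the two-level test, $G_0,\dots,G_k$ are exchangeable, and each has the null law with weights $\sqrt{1-y}\,\theta$. Thus each $P_j$ is uniform, also after step 3, and the pairs $(V_j,P_j)$ are exchangeable. Let $P_j^*$ be the output of step 4 with the index $j$ in place of $0$. The $P_j^*$ are exchangeable and are a permutation of the $P_j$. Hence
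\[
\PP(\pv_2\le x)=\frac1{k+1}\sum_{j=0}^k\PP(P_j^*\le x)=\frac1{k+1}\sum_{j=0}^k\PP(P_j\le x)=x .
\]
The running time follows from Lemma~\ref{sampler}. \qed

\subsection{Proof of Theorem \ref{oracle}}

We first reduce the comparison of p-values to a comparison of means.

\begin{Lemma}\label{grid}
Let $d$ be random, let $\nu_d$ be a law on graphs determined by $d$, and let $\mu$ be a random law on graphs. Suppose $\mu(f_d)-\nu_d(f_d)\to0$ in probability for every choice of functions $f_d$ with values in $[0,1]$. Then $\pv(G;\mu)-\pv(G;\nu_d)\to0$ in probability, for any random $G$.
\end{Lemma}

\begin{proof}
Fix an integer $J$. Let $f_{d,i}(g)$ be the probability, over the randomness in the score, that $\pv(g;\nu_d)\le i/J$. Then $\nu_d(f_{d,i})=i/J$. Since p-values are monotone in the score,
\[
|\pv(G;\mu)-\pv(G;\nu_d)|\le\frac1J+\max_{0\le i\le J}|\mu(f_{d,i})-\nu_d(f_{d,i})| .
\]
Let $n\to\infty$ and then $J\to\infty$.
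\end{proof}

Let $S=\|\theta\|_1$, $d=d(G)$, $m=m(d)$ and $\Delta=\Delta(d)$. By Chebyshev's inequality, $m/S^2\to(1-y)/2$ in probability. Take $r=\lceil2eS\max_i\theta_i+\sqrt S\rceil=o(S)$. Then
\[
\PP(\Delta\ge r)\le\sum_i(e\theta_iS/r)^r\le eS^22^{1-r}\to0 .
\]
So $\Delta^2/m\to0$ in probability. Condition on a value of $d$ with $\Delta\le c_0\sqrt m$. By (\ref{second}) and Lemma~\ref{rich}, $\Omega$ is rich except with probability $m^{-3}$.

We reveal the window gradually. Give each pair outside $\Omega$ an independent uniform time in $[0,1]$. Let $\Omega_t$ consist of $\Omega$ and the pairs whose time exceeds $t$. Let $\mu^t$ be the law of $G$ given $d$ and $(\Omega_s)_{s\le t}$. Then $\mu^0=\nu_{\theta,d}$ and $\mu^1=\mu_{\Omega,d}$.

Before conditioning, a pair $e$ is in $G$ with probability $(1-y)p_e$. It is in $\Omega_t\setminus G$ with probability
\[
1/w_e:=y+(1-t)(1-y)(1-p_e)\in[y,1].
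\]
The product $\prod_{e\in G}p_e$ is determined by $d$. So $\mu^t$ is the law of Lemma~\ref{key}, with weights $w_e$ on $\Omega_t$ and zero elsewhere.

Let $f$ take values in $[0,1]$. Then $\mu^t(f)$ is a bounded martingale, which is smooth between finitely many jumps. A pair $e\in\Omega_t$ leaves at rate
\[
(1-\mu^t(e))(1-y)(1-p_e)w_e\le1/y .
\]
When it leaves, $\mu^t$ is conditioned on $e\notin G$, and the martingale jumps by $-\partial_ef$. If $\Omega_t$ is rich, Lemma~\ref{key}(b) bounds the sum of the possible squared jumps by $C\Delta^2/m$. Otherwise this sum is at most $2m^2$, since only pairs with $q_e>0$ contribute. The variance of the martingale is its expected sum of squared jumps, so
\[
\EE\big[(\mu_{\Omega,d}(f)-\nu_{\theta,d}(f))^2\,\big|\,d\big]\le\frac{C\Delta^2}{m}+\frac Cm .
\]
Lemma~\ref{grid} now gives $\pv(G;\mu_{\Omega,d})-\pv(G;\nu_{\theta,d})\to0$ in probability. By Lemma~\ref{sampler} and Chebyshev's inequality for the $n$ copies, $\pv_1-\pv(G;\mu_{\Omega,d})\to0$ in probability as well. \qed

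\subsection{Proof of Theorem \ref{sparse}}

The main point is to show that, for each $j\ge1$,
\begin{equation}\label{agree}
P_j-V_j\to0\quad\text{in probability}.
\end{equation}
Condition on $A$ and $G_0$. Write
\[
D=d(G_0),\qquad m=m(D),\qquad \eta=m^{-3/2}\sum_uD_u^3 .
\]
Condition (\ref{sp}) forces $|A|\to\infty$, so $m/|A|\to1-y$ and $\eta\to0$ in probability. We may therefore assume $\eta\to0$. Then $m\to\infty$ and $\Delta(D)=o(\sqrt m)$. By (\ref{second}) and Lemmas~\ref{rich} and~\ref{sampler}, we may also assume that $B=G_j$ has law exactly $\mu_{\Omega,D}$ given $\Omega$.

The second erasure splits $B$ into $\widetilde G_j$ and $B\setminus\widetilde G_j$, with degree vectors $d$ and $D-d$. Given $(\Omega,d)$, this pair is uniform among the pairs of disjoint subgraphs of $\Omega$ with those degree vectors. By (\ref{second}), the second window is $\Omega'=B\cup U'$, where $U'\sim G(n,y)$ is independent of everything so far.

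Fix functions $f_d$ with values in $[0,1]$. Put $h_d(\omega)=\mu_{\omega,d}(f_d)$, with value zero if $\GG(\omega,d)$ is empty. Let $\bar h_d$ be the mean of $h_d$ under $G(n,y)$.

\emph{Step 1: removing $B$ from the window.} For $s\in[0,1]$, let $\Omega'_s$ consist of $U'$ and of each edge of $B$ independently with probability $s$. Put
\[
g(s)=\EE\,|h_d(\Omega'_s)-\bar h_d| .
\]
Given $(\Omega,B,\widetilde G_j)$, the pairs belong to $\Omega'_s$ independently, with probabilities $y+(1-y)s1_{e\in B}\ge y$. Differentiating in $s$ gives
\begin{align}
|g'(s)|&\le\EE\sum_{e\in B}|h_d(\Omega'_s\cup e)-h_d(\Omega'_s\setminus e)|\nonumber\\
&\le\frac1y\,\EE\sum_{e\in\Omega'_s}\PP(e\in B\mid\Omega,d,\Omega'_s)\,|h_d(\Omega'_s)-h_d(\Omega'_s\setminus e)| .\label{deriv}
\end{align}

Let $\mathcal E$ be the event that $m(d)$ and $m(D-d)$ are at least $\rho m/2$, and that $\Omega\cap\Omega'_s$ is rich for both $d$ and $D-d$. It is determined by $(\Omega,d,\Omega'_s)$. The intersection contains $U^\circ\cap U'\sim G(n,\rho)$, so Lemma~\ref{rich} gives $\PP(\mathcal E^c)\le2m^{-3}$. On $\mathcal E^c$, the sum in (\ref{deriv}) is at most $|B|=m$.

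Given $(\Omega,d,\Omega'_s)$, the law of the pair $(\widetilde G_j,B\setminus\widetilde G_j)$ is proportional to $\prod_{e\in B}w_e$, where
\[
w_e=\frac{y+(1-y)s}{y}\ \text{ on }\Omega\cap\Omega'_s,\qquad
w_e=1-s\ \text{ on }\Omega\setminus\Omega'_s,\qquad w_e=0\ \text{ off }\Omega .
\]
Condition also on one member $F$ of the pair. The other then has the law in Lemma~\ref{key}, with these weights set to zero on $F$. Applying part (a) to each member gives, on $\mathcal E$,
\[
\PP(uv\in B\mid\Omega,d,\Omega'_s)\le CD_uD_v/m .
\]
Moreover, $h_d(\Omega'_s)-h_d(\Omega'_s\setminus e)=\partial_ef_d$ for the law $\mu_{\Omega'_s,d}$. By the Cauchy--Schwarz inequality and part (b), the sum in (\ref{deriv}) is at most
\[
C\Big(\sum_{u,v}(D_uD_v/m)^3\Big)^{1/2}=C\eta
\]
on $\mathcal E$. Hence $g(1)\le g(0)+C\eta+Cm^{-2}$.

At $s=0$ the window is $U'$. The Efron--Stein inequality given $d$, together with part (b), yields
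\[
g(0)^2\le\EE\sum_{e\in U'}\big(h_d(U')-h_d(U'\setminus e)\big)^2\le\frac{C\Delta(D)^2}{m}+\frac Cm .
\]
Thus $h_d(\Omega')-\bar h_d\to0$ in probability.

\emph{Step 2: identifying $\bar h_d$.} Fix a possible value of $d$ with $m(d)\ge\rho m/2$. Repeat Step 1 with $\Omega=K_n$ and with $B$ drawn from $\mu_{K_n,d}$ and left unsplit, so that $F=\emptyset$. The same bounds show that $\EE|h_d(B\cup U')-\bar h_d|\to0$, uniformly in $d$. Here $B$ is uniform on $\GG(B\cup U',d)$ given $B\cup U'$. So $\EE h_d(B\cup U')=\mu_{K_n,d}(f_d)$, and $\bar h_d-\mu_{K_n,d}(f_d)\to0$.

The two steps and Lemma~\ref{grid} show that
\[
\pv(\widetilde G_j;\mu_{\Omega',d})-\pv_{\rm cl}(\widetilde G_j)\to0\quad\text{in probability}.
\]
Both $\Omega'$ and $K_n$ are rich with probability tending to one. By Lemma~\ref{sampler}, $P_j$ and $V_j$ estimate these two p-values consistently. The replacement in step 3 of the test can only make them equal. This proves (\ref{agree}). In the same way, $V_0-\pv_{\rm cl}(\widetilde A)\to0$ in probability unless the index $0$ is replaced, which has probability $\eps/2$.

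\emph{Step 3: matching the ranks.} Let $\chi=\max_{j\ge1}|P_j-V_j|$, which tends to zero in probability since $k$ is fixed. Suppose some $V_j$ lies in $(V_0,V_0+\eps/2]$. Then at least $R$ of the indices $j\ge1$ have $V_j\le V_0+\eps/2$, and so
\[
\pv_2\le V_0+\eps/2+\chi .
\]
This inequality is trivial if $V_0+\eps/2>1$. Otherwise the replacements supply such a $V_j$, except with probability at most $(1-\eps^2/4)^k\le\eps/4$. The lower bound on $\pv_2$ is symmetric. The three exceptional probabilities add up to at most $\eps$. \qed

\subsection{Proof of Theorem \ref{transfer}}

By the Cauchy--Schwarz inequality, $\theta_i^\circ\le(\theta_i^2+\xi_i^2)^{1/2}$, so $\sum_i(\theta_i^\circ)^3\to0$. Also $\|\theta^\circ\|_1=\sqrt M$. The degree of node $i$ is a sum of independent Bernoulli variables with mean at most $\theta_i^\circ\sqrt M$. Hence
\[
\EE\sum_id_i(A)^3\le CM+CM^{3/2}\sum_i(\theta_i^\circ)^3=o(M^{3/2}).
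\]
Since $|A|/M\to1/2$ in probability, (\ref{sp}) holds.

The graph $\widetilde A$ has law $\widetilde\PP_1$. Put $\Psi(d)=\mu_{K_n,d}(\psi=1)$. If $\psi(\widetilde A)=1$, then $\pv_{\rm cl}(\widetilde A)\le\Psi(d(\widetilde A))$. By Theorem~\ref{sparse}, it is enough to show that $\Psi(d)\to0$ in $\widetilde\PP_1$-probability. From now on we absorb the factor $\sqrt{1-\eps}$ into $\theta$, $\xi$ and $\theta^\circ$.

The squared Hellinger distance between the Bernoulli laws with means $p$ and $p/(1+p)$ is $O(p^3)$. So $\widetilde\PP_0$ is within $o(1)$ in total variation of the model whose edge odds are $\theta^\circ_i\theta^\circ_j$ (see also \cite{J10}). That model is uniform given the degrees. Therefore $\Psi(d)\to0$ in $\widetilde\PP_0$-probability. It remains to prove that the law of $d$ under $\widetilde\PP_1$ is contiguous to its law under $\widetilde\PP_0$.

\emph{Step 1: Poisson approximation of the degrees.} Represent a signed measure on $\mathbb Z_+^n$ by its generating function in $s_1,\dots,s_n$. In this step $\|\cdot\|$ is the sum of the absolute values of the coefficients, a submultiplicative norm. Extend (\ref{model}) to $i=j$ and put
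\[
L=\frac12\sum_{u,v}p_{uv}(s_us_v-1).
\]
Then $e^L$ is the degree law of a Poisson multigraph with loops. Expanding logarithms, the degree law under $\widetilde\PP_1$ is
\[
\prod_{u<v}\big(1+p_{uv}(s_us_v-1)\big)=e^{L+\Gamma},
\]
where
\[
\Gamma=-\frac12\sum_up_{uu}(s_u^2-1)-\frac14\sum_{u,v}p_{uv}^2(s_us_v-1)^2+\Gamma'
\]
and $\|\Gamma'\|\le C\sum_{u,v}p_{uv}^3+C\sum_up_{uu}^2\to0$. We will find $\eta\to0$ such that
\begin{equation}\label{smooth}
\|\Gamma e^{tL}\|\le\eta/t\qquad(0<t\le1).
\end{equation}
This gives
\[
\|e^{L+\Gamma}-e^L\|\le\sum_{r\ge1}\frac{\|\Gamma e^{L/r}\|^r}{r!}\le\sum_{r\ge1}(e\eta)^r\to0 .
\]

Let $z$ be one of the vectors $(\theta_u^2)$, $(\theta_u\xi_u)$, $(\xi_u^2)$. Since $\xi$ is proportional to $\theta$ on its support, one of $x=\theta$ and $x=\xi$ satisfies $z_u\le x_u^2$ for all $u$. We may assume $x\ne0$. Put
\[
S=\|x\|_1,\quad \tau=\sum_ux_u^3,\quad \Lambda=\sum_ux_u^2\le\sqrt{S\tau},\quad \lambda=\sum_uz_u\le\Lambda,
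\]
\[
\pi_u=x_u/S,\qquad Y=\sum_u\pi_us_u,\qquad F_j=\sum_uz_us_u^j\quad(j=1,2).
\]
Over the three choices of $z$, the polynomial $\Gamma-\Gamma'$ is a combination, with bounded coefficients, of the terms
\begin{align}
F_2-\lambda&=(F_2-\lambda Y^2)+\lambda(Y^2-1),\label{t1}\\
F_2^2-2F_1^2+\lambda^2&=(F_2-\lambda Y^2)(F_2+\lambda Y^2)-2(F_1-\lambda Y)(F_1+\lambda Y)\nonumber\\
&\quad+\lambda^2(Y^2-1)^2.\label{t2}
\end{align}
If $S\le\tau^{-1/2}$, both have norm $O(\Lambda+\Lambda^2)=O(\tau^{1/4})$. Suppose now that $S>\tau^{-1/2}$.

The law $e^{tL}$ is the product of a probability generating function and $E_t=\EE Y^N$, where $N/2$ is Poisson with mean $tS^2/2$. Shifting a Poisson variable of mean $\ell$ by one changes its law by at most $\ell^{-1/2}$ in norm. Thus $\|(Y^2-1)E_t\|\le C/(tS)$.

For fixed $N$, let $X_1,\dots,X_{N+j}$ be independent with law $\pi$. Their count vector has law $Y^{N+j}$. We obtain $F_jY^N$ by weighting with $z_{X_1}/\pi_{X_1}$ if $j=1$, and with $1_{X_1=X_2}z_{X_1}/\pi_{X_1}^2$ if $j=2$. By symmetry, the weight can be replaced by the corresponding U-statistic, which has mean $\lambda$. Its variance is at most
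\[
\frac{C}{N+1}\sum_u\frac{z_u^2}{\pi_u}+\frac{C}{(N+1)^2}\sum_u\frac{z_u^2}{\pi_u^2}\le\frac{CS\tau}{N+1}+\frac{CS^2\Lambda}{(N+1)^2},
\]
where the sums run over $\pi_u>0$. The norm of $(F_j-\lambda Y^j)Y^N$ is at most the square root of this. Since $\EE(N+1)^{-1}\le2/(tS^2)$,
\[
\|(F_j-\lambda Y^j)E_t\|\le\frac Ct\Big(\sqrt{\tau/S}+\sqrt\Lambda/S\Big).
\]
After multiplication by $E_t$, each of (\ref{t1}) and (\ref{t2}) therefore has norm at most
\[
\frac Ct(1+\Lambda)\Big(\sqrt{\frac\tau S}+\frac{1+\Lambda}{S}\Big)\le\frac Ct\Big(\tau+\frac1S\Big)\le\frac{C\sqrt\tau}{t}.
\]
This proves (\ref{smooth}). The same argument applies to $\widetilde\PP_0$, with $(\theta^\circ,0)$ in place of $(\theta,\xi)$.

\emph{Step 2: comparing the two Poisson laws.} The vectors $\theta$, $\xi$ and $\theta^\circ$ are proportional to $W$ on each of the classes $\{Z_i=0\}$ and $\{Z_i=1\}$. Let $T_0$ and $T_1$ be the total degrees of the classes. Given these totals, the degrees have the same product-multinomial law in both Poisson models. So we need only compare the laws of $(T_0,T_1)$. They have the same means $M_0$ and $M_1$, with $M_0+M_1=M$.

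Under the alternative,
\[
T_0=2N_{00}+N_{01},\hskip 1cm T_1=2N_{11}+N_{01},
\]
where the $N$'s are independent Poisson variables. As $a\ge b$, their means satisfy $\ell_{01}^2\le4\ell_{00}\ell_{11}$. If $\ell$ and $\ell'$ are the two largest means, it follows that $(1+M_0)(1+M_1)\le C(1+\ell)(1+\ell')$. Any one of the $N$'s, together with $(T_0,T_1)$, determines the other two. Conditioning on the one with the smallest mean shows that every point has probability at most $C\varpi$, where
\[
\varpi=\big((1+M_0)(1+M_1)\big)^{-1/2}.
\]
Fix $K\ge1$. By Chebyshev's inequality, the box $|T_i-M_i|\le K\sqrt{M_i}$, $i=0,1$, has probability at least $1-4/K^2$.

Under the null, $(T_0+T_1)/2$ is Poisson with mean $M/2$. Given the sum, $T_1$ is binomial with success probability $M_1/M$. By Stirling's formula, for large $M$, every point of the box with even sum has probability at least $c_K\varpi$. This also holds when one $M_i$ is very small, since the box then forces $T_i=0$.

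The likelihood ratio is therefore bounded on the box. Since $K$ is arbitrary, contiguity follows, and the proof is complete. \qed

\end{document}
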